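# Parameterized Additive Approximation Schemes for the Berk–Jones Graph Scan Statistic With Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When network data are noisy, anomalies can be detected by finding a connected set of at most $k$ nodes whose scan statistic, averaged over $N$ replicates, is largest. For the Berk–Jones statistic, Cadena, Basak, Vullikanti and Deng (2018) obtained an approximation factor under a condition on signal strength. That factor cannot be tuned, and it is unbounded as the significance level decreases. We give approximation schemes for this problem. For a fixed level, any $n$-node instance and any integer $t\ge1$, our algorithm has additive error at most $k/(t+1)$ and takes time $2^{O(k)}n^t$ times a polynomial. If the signal condition holds at the size of an optimal solution, with fixed level and strength, this gives a $(1-\delta)$-approximation with $t=O(1/\delta)$. If each replicate selects its own level from a fixed finite set, $t=\tilde O(1/\delta^2)$ suffices under the same condition. Assuming the Satisfiability Hypothesis, neither exponent can be lowered by a fixed power of $1/\delta$, even if a factor $2^{\mathrm{poly}(k/\delta)}$ is allowed.

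## 1 Introduction

Disease outbreaks and contamination events often appear as connected regions of a network with unusual readings. Scan statistics locate such regions by maximizing a likelihood ratio over candidate sets (Kulldorff 1997; Neill 2012). Since the readings are noisy, Cadena et al. (2018) proposed maximizing the average score over $N$ replicates of the data. This is the sample average approximation (SAA).

Their algorithm, AGGREGATESAA, sums the replicates and finds a heaviest connected set of each size by color coding. Their main theorem concerns the Berk–Jones (BJ) statistic at a level $\alpha$. If on average a fraction at least $c\alpha$ of the selected nodes is significant, where $c>1$, it gives the approximation factor

$$\rho_{\rm agg}=\frac{c\alpha\log(1/\alpha)}{\mathrm{KL}(c\alpha,\alpha)}.\tag{1}$$

We know of no later improvement. The factor exceeds 1 whenever $c\alpha<1$, and for fixed $c$ it grows like $\log(1/\alpha)$. The loss occurs because the sum does not record which nodes are significant in the same replicate. We recover this information from a few guessed nodes of the optimal solution. Our results are as follows.

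- **An Approximation Scheme.** Our main result, Theorem 2, gives additive error at most $1/(t+1)$ per node for a fixed level, with no assumption on the data. The cost is a factor $n^t+1$ in the number of color-coding calls. Under the condition behind (1), the approximation factor against sets of the same size becomes at most
$$\min\Big\{\rho_{\rm agg},\ 1+\frac{1}{(t+1)\,\mathrm{KL}(c\alpha,\alpha)}\Big\},$$
which tends to 1 as $t$ grows.

- **Levels That Vary Across Replicates.** The full BJ statistic maximizes over the level separately in each replicate, a case that the proof of (1) does not cover. For levels at least $\alpha_{\min}$, Theorem 3 gives error at most $4\log((t+1)/\alpha_{\min})/\sqrt t$ per node.

- **Nearly Matching Lower Bounds.** Fix the levels and $c$, and suppose the signal condition holds at the optimal size. A $(1-\delta)$-approximation then has exponent $O(1/\delta)$ in the first scheme and $\tilde O(1/\delta^2)$ in the second. Theorem 1 shows that both powers of $1/\delta$ are optimal under the Satisfiability Hypothesis, even with an extra factor $2^{\mathrm{poly}(k/\delta)}$. It also rules out an exponent independent of $\delta$, unless FPT = W[1].

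- **Independent Noise.** Suppose the level is fixed, the replicates are i.i.d., and the noise is independent across nodes. Then AGGREGATESAA itself has constant additive error with high probability once $N\ge k\log n$ (Proposition 1).

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, and let $\mathcal C_j$ be the family of connected sets of exactly $j$ nodes. We may assume that $\mathcal C_j\neq\emptyset$ for all $j\le k$. Logarithms are natural. Arithmetic operations and logarithms have unit cost.

**The Berk–Jones statistic.** For $x\in[0,1]$ and $q,\alpha\in(0,1)$, put

$$\mathrm{KL}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},\qquad f_\alpha(x)=\begin{cases}\mathrm{KL}(x,\alpha)&x>\alpha,\\0&x\le\alpha.\end{cases}$$

A node is *significant* at level $\alpha$ if its p-value is at most $\alpha$. Our theorems also hold with a strict inequality here. A set $S$ in which a fraction $x$ of the nodes is significant has BJ score $|S|f_\alpha(x)$ at that level (Berk and Jones 1979). The function $f_\alpha$ is convex and nondecreasing, with $f_\alpha(0)=0$. Hence $f_\alpha(x)/x$ is nondecreasing and

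$$f_\alpha(x)\le x\log(1/\alpha).\tag{2}$$

The tangent to $f_\alpha$ at $q$ is the affine function

$$\ell_{\alpha,q}(x)=\begin{cases}x\log\frac q\alpha+(1-x)\log\frac{1-q}{1-\alpha}&q>\alpha,\\0&q\le\alpha.\end{cases}$$

**Lemma 1** *For all $x\in[0,1]$ and $q\in(0,1)$,*
$$\ell_{\alpha,q}(x)\le f_\alpha(x)\le\ell_{\alpha,q}(x)+\mathrm{KL}(x,q).$$

*Proof:* The first inequality is convexity. If $q>\alpha$, the rightmost expression equals $\mathrm{KL}(x,\alpha)\ge f_\alpha(x)$. If $q\le\alpha$, then either $x\le\alpha$ and $f_\alpha(x)=0$, or $q\le\alpha<x$ and $\mathrm{KL}(x,\alpha)\le\mathrm{KL}(x,q)$. ■

Letting $q\to x$ shows that $f_\alpha=\sup_q\ell_{\alpha,q}$. A set with $u$ significant and $u'$ insignificant nodes therefore scores $\sup_q\{u\,\ell_{\alpha,q}(1)+u'\ell_{\alpha,q}(0)\}$. Since $\ell_{\alpha,q}(1)\ge0\ge\ell_{\alpha,q}(0)$, the score is *monotone*: it is nondecreasing in $u$ and nonincreasing in $u'$.

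**Color coding.** Given real node weights $\omega$ of either sign, MAXWT$(G,\omega,j)$ returns a set $S\in\mathcal C_j$ maximizing $\omega(S)=\sum_{v\in S}\omega(v)$. This is the subroutine used by AGGREGATESAA (Cadena, Chen, and Vullikanti 2017).

For a coloring of $V$ with $j$ colors, let $W(v,J)$ be the largest weight of a connected set that contains $v$ and consists of one node of each color in $J$. For $|J|\ge2$, this is the maximum of $W(v,J_1)+W(v',J_2)$ over neighbors $v'$ of $v$ and partitions of $J$ into nonempty parts $J_1,J_2$. There is an explicit family of $2^{O(j)}\log n$ colorings such that every $j$-set has distinct colors under one of them (Alon, Yuster, and Zwick 1995). So MAXWT takes deterministic time $2^{O(j)}(m+n)\log n$.

## 3 The Sample Average Objective

Replicate $i\in\{1,\dots,N\}$ gives each node a p-value in $(0,1]$. Let $w_i(v,\alpha)\in\{0,1\}$ indicate that $v$ is significant at level $\alpha$ in replicate $i$. For a finite set of levels $A\subset(0,1)$, define

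$$x_i(S,\alpha)=\frac1{|S|}\sum_{v\in S}w_i(v,\alpha),\qquad \Phi(S)=\frac{|S|}N\sum_{i=1}^N\max_{\alpha\in A}f_\alpha\big(x_i(S,\alpha)\big).$$

Let $\mathrm{OPT}_j=\max_{S\in\mathcal C_j}\Phi(S)$ and $\mathrm{OPT}=\max_{j\le k}\mathrm{OPT}_j$. We drop the argument $\alpha$ when it is clear.

### 3.1 Problem Formulations

**Problem 1 (Fixed level)** *For $A=\{\alpha\}$, maximize $\Phi(S)$ over connected sets of at most $k$ nodes.*

**Problem 2 (Adaptive level)** *For a finite set $A$ with least element $\alpha_{\min}$, maximize $\Phi(S)$ over the same sets.*

A level that is optimized but shared by all replicates is handled by solving Problem 1 once per level. The full BJ statistic, which maximizes over all $\alpha\le\alpha_{\max}$ in each replicate, is Problem 2 with $A$ the set of observed p-values up to $\alpha_{\max}$. A *$(1-\delta)$-approximation* is a feasible set with $\Phi(S)\ge(1-\delta)\mathrm{OPT}$.

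**The signal condition.** Fix $\alpha\in A$. Let $\bar x(S)=\frac1N\sum_ix_i(S,\alpha)$ and $\mu_j=\max_{S\in\mathcal C_j}\bar x(S)$. The candidate of size $j$ computed by AGGREGATESAA is a set $S_j^0$ attaining $\mu_j$. Jensen's inequality gives

$$\mathrm{OPT}_j\ge\Phi(S_j^0)\ge jf_\alpha(\mu_j).\tag{3}$$

For $c>1$, we say that the *signal condition holds at size $j$* if $\mu_j\ge c\alpha$. This is the hypothesis of Cadena et al. (2018).

## 4 Challenges Arising From Correlated Noise

**What aggregation guarantees.** The proof of (1) compares $S_j^0$ with sets of the same size. It bounds the ratio to OPT when the signal condition holds at the size of an optimal solution. Assuming the condition only at the size of the returned solution is not enough, as the following example shows.

Take $\alpha=1/2$ and $k\ge5$. Let $G$ consist of an isolated node that is always significant and two disjoint $k$-node paths. On the first path, all $2^k$ patterns of significance are equally frequent. On the second, all nodes are significant in a quarter of the replicates and none is significant in the rest.

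For $j\ge2$, the set $S_j^0$ lies in the first path. It scores at most $1/2$, by symmetry and the bound $\mathrm{KL}(x,\frac12)\le4(x-\frac12)^2$. So AGGREGATESAA returns the isolated node, with score $\log2$, $c=2$ and $\rho_{\rm agg}=1$. Yet the second path scores $(k/4)\log2$. We therefore always specify the size at which the signal condition is assumed.

**Higher accuracy requires a larger exponent.** We use the Satisfiability Hypothesis (SH) of Stearns and Hunt (1990). In an equivalent form, it says that for no $\gamma>0$ can 3SAT on formulas of size $L$ be solved in time $2^{O(L^{1-\gamma})}$ (MIT Hardness Group 2026, Lemma 2.1). As that paper explains, SH is consistent with the recent refutations of the Exponential Time Hypothesis. In the next theorem the levels are constants and the input lists the indicators $w_i(v,\cdot)$.

**Theorem 1** *For every $\alpha\in(0,1)$ there are $c>1$ and $\alpha'\in(\alpha,1)$ such that the following statements hold for $A=\{\alpha\}$ and for $A=\{\alpha,\alpha'\}$, with $d=|A|$. They hold even on instances that have an optimal solution of size $k$ and satisfy $\mu_k\ge c\alpha$ at level $\alpha$.*

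*(a) Under SH, there are no constants $b,\gamma>0$ for which a deterministic algorithm, given $\delta$, finds a $(1-\delta)$-approximation in time $2^{O((k/\delta)^b)}(nN)^{O((1/\delta)^{d-\gamma})}$.*

*(b) Unless FPT = W[1], no deterministic algorithm finds one in time $\tau(k,\lceil1/\delta\rceil)(nN)^{O(1)}$ with $\tau$ computable.*

Both parts use one reduction. An *agreement instance* has $r$ groups with disjoint nonempty label sets $\Sigma_1,\dots,\Sigma_r$, and a list of tests. A test $e$ consists of two groups $g<g'$ and a map $\pi_e:\Sigma_g\cup\Sigma_{g'}\to\{0,1\}$. A labeling $\sigma\in\prod_g\Sigma_g$ *passes* $e$ if $\pi_e(\sigma_g)=\pi_e(\sigma_{g'})$. Each group is in at most $\Delta$ tests. By adding dummy groups, we assume $r\equiv2\pmod4$.

**Lemma 2** *For every $\alpha$ there are constants $c>1$, $\alpha'\in(\alpha,1)$ and $\delta_0,K>0$ with the following property. For either choice of $A$ above, an agreement instance can be converted, in time polynomial in the input and output sizes, into a scan instance with $k=O(r)$, $n=\sum_g|\Sigma_g|+O(r)$ and $N=2\Delta4^r$, such that:*

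*(i) some optimal solution has size $k$, and $\mu_k\ge c\alpha$;*

*(ii) if some labeling passes all tests and $\delta\le\delta_0$, then from any $(1-\delta)$-approximation one can read off a labeling that fails at most $K\delta\Delta r^{1+1/d}$ tests.*

*Proof:* **Constants.** Choose an integer $C$ so large that $\beta=2C/(2C+1)$ satisfies $\beta>\alpha$ and $\mathrm{KL}(\beta,\alpha)>\frac34\log(1/\alpha)$. Put $c=\beta/\alpha$, and choose $\delta_0>0$ with

$$(1-\delta_0)\mathrm{KL}(\beta,\alpha)>\tfrac34\log(1/\alpha).\tag{4}$$

Let $\beta'=(1+\beta)/2$. Since $\mathrm{KL}(\beta',\alpha)>\mathrm{KL}(\beta,\alpha)>0$, continuity gives $\alpha'\in(\alpha,\beta')$ with $\mathrm{KL}(\beta',\alpha')=\mathrm{KL}(\beta,\alpha)$.

**The graph.** Create a node for each label, and join every node of $\Sigma_g$ to every node of $\Sigma_{g+1}$ for $g<r$. Add two paths $P,P'$ of $Cr$ nodes each. Join one end of $P$ to all of $\Sigma_1$ and one end of $P'$ to all of $\Sigma_r$. Set $k=(2C+1)r$. Each labeling $\sigma$ gives a set $S_\sigma=P\cup P'\cup\{\sigma_1,\dots,\sigma_r\}\in\mathcal C_k$.

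**The replicates.** By greedy edge coloring, partition the tests into $2\Delta$ matchings on the groups, some possibly empty. There is one replicate for each matching $\mathcal M$ and each array of bits $(z_{g,0},z_{g,1})_{g\le r}$. For a test $e\in\mathcal M$ on groups $g<g'$, each $v\in\Sigma_g\cup\Sigma_{g'}$ receives the bit $z_{g,\pi_e(v)}$. The labels of an unmatched group $g$ receive $z_{g,0}$.

Path nodes are always significant at every level, so $\mu_k\ge\beta=c\alpha$. A label with bit 0 is significant at no level. A label with bit 1 is significant at the largest level of $A$ and at no other.

If $Z$ of the labels in $S_\sigma$ have bit 1 in a replicate, the score of $S_\sigma$ in that replicate is

$$\psi(Z)=\begin{cases}kf_\alpha(\beta+Z/k)&d=1,\\ k\max\{f_\alpha(\beta),\,f_{\alpha'}(\beta+Z/k)\}&d=2.\end{cases}$$

In both cases $\psi$ is convex on $[0,r]$ and is at least $k\,\mathrm{KL}(\beta,\alpha)$.

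**Good solutions contain labelings.** Let $S$ be feasible, and suppose it misses $P$ or $P'$. Then it has at most $k/2$ path nodes. Each label has bit 1 in half of the replicates, so on average at most $3k/4$ nodes of $S$ are significant at the largest level. By (2), $\Phi(S)\le\frac34k\log(1/\alpha)$. By (4), $S$ is not a $(1-\delta_0)$-approximation.

If $S$ meets both paths, then by connectivity it meets every $\Sigma_g$. Pick any $\sigma_g\in S\cap\Sigma_g$. At each level and in each replicate, the insignificant nodes of $S_\sigma$ all belong to $S$. Since $|S_\sigma|\ge|S|$, the set $S_\sigma$ also has at least as many significant nodes as $S$. Monotonicity gives $\Phi(S_\sigma)\ge\Phi(S)$. This proves (i).

**The value of a passed test.** Fix $\sigma$ and $\mathcal M$, and let $z$ be uniform. A passed test gives its two labels the same fair bit, and a failed test gives them independent fair bits. Call a fair bit a *single*, and twice a fair bit a *double*. If $\sigma$ passes $s$ tests of $\mathcal M$, then $Z$ is a sum of $s$ doubles and $r-2s$ singles, all independent. Let $\Psi(s)=\mathbb E\,\psi(Z)$. For $0\le s<r/2$,

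$$\Psi(s+1)-\Psi(s)=\tfrac14\,\mathbb E\big[\psi(R)-2\psi(R+1)+\psi(R+2)\big],\tag{5}$$

where $R$ is a sum of $s$ doubles and $r-2s-2$ singles. We claim that (5) is at least some $\kappa=\Omega(r^{-1/d})$, uniformly in $s$.

For $d=1$, we have $f_\alpha''(x)=1/(x(1-x))\ge4$ on $(\alpha,1)$. Thus $\psi''\ge4/k$, and $\kappa=1/k$ works.

For $d=2$, note that $\beta+r/(2k)=\beta'$. So $\psi$ is constant on $[0,r/2]$, and its right derivative at $r/2$ is $\lambda=f_{\alpha'}'(\beta')>0$. All second differences of $\psi$ are nonnegative, so (5) is at least $\frac\lambda4\Pr[R=r/2-1]$. Here $r/2-1$ is the mean of $R$.

Consider a sum of an even number of singles and an even number of doubles, with maximum value at most $r$. It splits into i.i.d. halves $R_1,R_2$, each symmetric about its mean and of variance at most $r/4$. By symmetry, the sum equals its mean with probability $\Pr[R_1=R_2]$. By Chebyshev's inequality, $R_1$ lies within $\sqrt r$ of its mean with probability at least $3/4$. That interval contains at most $3\sqrt r$ integers, so Cauchy–Schwarz gives $\Pr[R_1=R_2]\ge3/(16\sqrt r)$.

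This applies directly to $R$ when $s$ is even. When $s$ is odd, $r-2s-2\equiv2\pmod4$, so we can set aside one double and two singles. They sum to their mean with probability $1/4$, and the bound applies to the remaining terms. Hence $\kappa=3\lambda/(256\sqrt r)$ works.

**Proof of (ii).** The value $\Phi(S_\sigma)$ is the average, over the $2\Delta$ matchings, of $\Psi$ at the number of passed tests. If some labeling passes all tests and $\sigma$ fails $F$ of them, then $\Phi(S_\sigma)\le\mathrm{OPT}-\kappa F/(2\Delta)$. A labeling read from a $(1-\delta)$-approximation has $\Phi(S_\sigma)\ge(1-\delta)\mathrm{OPT}$. Since $\mathrm{OPT}\le k\log(1/\alpha)$,

$$F\le2\Delta\delta k\log(1/\alpha)/\kappa=O(\delta\Delta r^{1+1/d}).\qquad■$$

*Proof of Theorem 1:* (a) We may assume $b\ge1$ and $\gamma<1$. We use the PCP theorem of Dinur (2007), followed by the linear-size reduction to bounded occurrence of Papadimitriou and Yannakakis (1991). In polynomial time, these map a 3CNF formula of size $L$ to one with $M\le L(\log L)^{O(1)}$ clauses in which each variable occurs $O(1)$ times. If the original formula is satisfiable, so is the new one. Otherwise every assignment violates at least $\eta M$ clauses, for an absolute constant $\eta>0$.

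Take $r=\Theta(M^{1/(4b)})$ with $r\equiv2\pmod4$. Split the variables evenly into $r/2$ groups, and do the same with the clauses. A label of a variable group is an assignment to its variables. A label of a clause group specifies, separately for each of its clauses, a satisfying assignment to that clause's variables. For each occurrence of a variable in a clause, one test compares the two values given to it.

Then $\Delta=O(M/r)$ and $\log|\Sigma_g|=O(M/r)$. A satisfiable formula has a labeling that passes all tests. For an unsatisfiable formula, every labeling fails at least $\eta M$ tests, one for each violated clause.

Apply Lemma 2, and choose $\delta=\Theta(r^{-1/d})$ with $\delta\le\delta_0$ and $K\delta\Delta r^{1+1/d}<\eta M$. The formula is satisfiable exactly when the approximation yields a labeling that fails fewer than $\eta M$ tests. We have $k/\delta=O(r^2)$ and $\log(nN)=O(M/r)$. The total time is therefore

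$$2^{O(\sqrt M)+O((M/r)\,r^{1-\gamma/d})}=2^{O(M^{1-\gamma/(4bd)})},$$

which contradicts SH.

(b) We reduce from Multicolored Clique with $h\ge2$ colors, which is W[1]-hard (Fellows et al. 2009). Identify the vertices with distinct vectors of $\mathbb F_2^l$, with $l$ as small as possible. Create one group per color, labeled by the vertices of that color. Create one group per pair of colors, labeled by the edges between them. If some label set is empty, there is no clique.

For each pair, each of its two colors, and each $\xi\in\mathbb F_2^l$, add a test. It compares the inner products of $\xi$ with the chosen vertex of that color and with the corresponding endpoint of the chosen edge. We can take $\Delta=h2^l$.

A clique gives a labeling that passes all tests. If there is no clique, every labeling has a mismatched endpoint and so fails at least $2^{l-1}=\Delta/(2h)$ tests. Since $r=O(h^2)$, Lemma 2 with $\delta=1/\mathrm{poly}(h)$ gives a parameterized reduction. ■

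## 5 Proposed Methods

### 5.1 Algorithm for a Fixed Level

**Idea of the algorithm.** Suppose we knew the fractions $x_i(S^*)$ for an optimal set $S^*$. We could replace $f_\alpha$ in replicate $i$ by its tangent at $x_i(S^*)$, and the resulting linear objective could be maximized by MAXWT. Guessing all $N$ fractions is too expensive. Instead we guess $t$ nodes of $S^*$, called *anchors*, and estimate every fraction from these same nodes. By Lemma 1, the loss is at most the KL error of the estimates. For a smoothed estimate this error is $O(1/t)$, whatever $\alpha$ and $N$ are.

> **Algorithm 1:** ANCHORSAA$(G,\{w_i\},\alpha,k,t)$
>
> For each $j=1,\dots,k$, perform steps 1–4.
>
> 1. Let $S_j^0=$ MAXWT$(G,\sum_iw_i,j)$ and $\mu_j=\bar x(S_j^0)$. If $\mu_j=0$, set $S_j=S_j^0$ and go to the next $j$.
> 2. Let $a=1$ if $\mu_j\ge1/(t+2)$, and $a=(t+1)\mu_j/(1-\mu_j)$ otherwise.
> 3. For each $T=(v_1,\dots,v_t)\in V^t$, compute
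> $$q_i=\frac{a+\sum_{s=1}^tw_i(v_s)}{t+1+a},\qquad\omega_T(v)=\frac1N\sum_{i=1}^N\ell_{\alpha,q_i}(w_i(v)),$$
> and let $S_j^T=$ MAXWT$(G,\omega_T,j)$.
> 4. Let $S_j$ maximize $\Phi$ among $S_j^0$ and the sets $S_j^T$.
>
> Return a set $\hat S$ maximizing $\Phi$ among $S_1,\dots,S_k$.

The error will be expressed through $\varepsilon_t(0)=0$ and, for $0<\mu\le1$,

$$\varepsilon_t(\mu)=\min_{0<a\le1}\Big\{\log\Big(1+\frac a{t+1}\Big)+\mu\log\frac1a\Big\}.\tag{6}$$

The derivative in $a$ is $1/(t+1+a)-\mu/a$, so step 2 selects the minimizer for $\mu=\mu_j$. Explicitly,

$$\varepsilon_t(\mu)=\begin{cases}\mu\log\frac1{(t+1)\mu}+(1-\mu)\log\frac1{1-\mu}&\mu<\frac1{t+2},\\[2pt]\log\frac{t+2}{t+1}&\mu\ge\frac1{t+2}.\end{cases}$$

From (6), $\varepsilon_t(\mu)<1/(t+1)$ and $\varepsilon_t(\mu)/\mu$ is nonincreasing.

**Theorem 2** *For every instance of Problem 1 and every integer $t\ge1$,* ANCHORSAA *has the following guarantees.*

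*(a) For every $j\le k$, $\ \Phi(S_j)\ge\mathrm{OPT}_j-j\,\varepsilon_t(\mu_j)$. In particular,*
$$\Phi(\hat S)\ge\Phi(S)-\frac{|S|}{t+1}\quad\text{for every connected }S\text{ with }|S|\le k.$$

*(b) If $\mu_j\ge c\alpha$ with $c>1$, then*
$$\frac{\mathrm{OPT}_j}{\Phi(S_j)}\le\min\{\rho_{\rm agg},\rho_t\},\qquad\rho_t=1+\frac{\varepsilon_t(c\alpha)}{\mathrm{KL}(c\alpha,\alpha)}.$$
*If $j$ is also the size of an optimal solution, the same bound holds for $\mathrm{OPT}/\Phi(\hat S)$.*

*The algorithm is deterministic and calls* MAXWT *at most $n^t+1$ times per size. Its running time is $n^t\big(2^{O(k)}(m+n)\log n+O(k(n+t)N)\big)$.*

We first bound the error of the estimates. The case $a=1$ of the next lemma is the known risk bound for Laplace's estimator (Catoni 1997; Mourtada and Gaïffas 2022).

**Lemma 3** *Let $X\sim\mathrm{Binomial}(t,x)$, $0<a\le1$ and $q=(X+a)/(t+1+a)$. Then*
$$\mathbb E\,\mathrm{KL}(x,q)\le\log\Big(1+\frac a{t+1}\Big)+x\log\frac1a.$$

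*Proof:* We have

$$\mathbb E\frac x{X+1}=\frac1{t+1}\sum_{s=0}^t\binom{t+1}{s+1}x^{s+1}(1-x)^{t-s}\le\frac1{t+1}.$$

By symmetry, $\mathbb E\frac{1-x}{t-X+1}\le\frac1{t+1}$. Since $X+a\ge a(X+1)$ and $1-q=(t-X+1)/(t+1+a)$, it follows that

$$\mathbb E\frac xq\le\frac{t+1+a}{a(t+1)},\qquad\mathbb E\frac{1-x}{1-q}\le\frac{t+1+a}{t+1}.$$

Now apply Jensen's inequality to each logarithm in $\mathrm{KL}(x,q)$, omitting a term whose coefficient is zero. ■

*Proof of Theorem 2:* (a) If $\mu_j=0$, every set in $\mathcal C_j$ scores zero. So assume $\mu_j>0$, and let $S^*\in\mathcal C_j$ attain $\mathrm{OPT}_j$. The tangents are affine, so for every $T$ and every $S\in\mathcal C_j$,

$$\omega_T(S)=\frac jN\sum_i\ell_{\alpha,q_i}(x_i(S)).$$

The two sides of Lemma 1 and the optimality of $S_j^T$ for $\omega_T$ give

$$\Phi(S_j)\ge\Phi(S_j^T)\ge\omega_T(S_j^T)\ge\omega_T(S^*)\ge\mathrm{OPT}_j-\frac jN\sum_i\mathrm{KL}(x_i(S^*),q_i).\tag{7}$$

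Since (7) holds for every $T$, we may average it over anchors drawn independently and uniformly from $S^*$. For each $i$, the count $\sum_sw_i(v_s)$ then has the distribution $\mathrm{Binomial}(t,x_i(S^*))$. Lemma 3 and linearity of expectation give

$$\mathrm{OPT}_j-\Phi(S_j)\le j\Big[\log\Big(1+\frac a{t+1}\Big)+\bar x(S^*)\log\frac1a\Big]\le j\,\varepsilon_t(\mu_j).$$

The last step uses $\bar x(S^*)\le\mu_j$ and the choice of $a$.

(b) Put $\mu=c\alpha$ and $s=\mu_j/\mu\ge1$. By (3) and the monotonicity of $f_\alpha(x)/x$,

$$\Phi(S_j)\ge\Phi(S_j^0)\ge js\,\mathrm{KL}(\mu,\alpha).$$

By (2), $\mathrm{OPT}_j\le js\mu\log(1/\alpha)$, which gives the factor $\rho_{\rm agg}$. By (a), $\mathrm{OPT}_j-\Phi(S_j)\le j\varepsilon_t(\mu_j)\le js\,\varepsilon_t(\mu)$, which gives the factor $\rho_t$. The claim about $\hat S$ follows from $\Phi(\hat S)\ge\Phi(S_j)$.

For each $j$ and $T$, computing $\omega_T$ and evaluating $\Phi(S_j^T)$ take time $O((n+t)N)$. Adding the cost of MAXWT gives the running time. ■

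The proof uses $\mathcal C_j$ only through MAXWT. If connectivity is not required, MAXWT reduces to sorting and the factor $2^{O(k)}$ disappears.

**Guarantee under independent noise.** The hard instances of Section 4 have correlated nodes. Without such correlations, the candidate $S_j^0$ is already nearly optimal for large $j$ and $N$.

**Proposition 1** *In Problem 1, suppose the replicates are i.i.d. and the variables $w_i(v)$, $v\in V$, are independent with arbitrary means. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, every $j\le k$ satisfies*
$$\Phi(S_j^0)\ge\mathrm{OPT}_j-3\log2-\frac2N\log\frac{kn^j}\zeta.$$

*Proof:* Fix $S\in\mathcal C_j$ and let $\nu=\mathbb E\,x_i(S)$. If $\nu\in\{0,1\}$, then almost surely $\Phi(S)=jf_\alpha(\bar x(S))\le\Phi(S_j^0)$. Otherwise put $Y_i=j\,\mathrm{KL}(x_i(S),\nu)$.

Hoeffding (1963, Theorem 1) gives $\Pr[x_i(S)\ge y]\le e^{-j\mathrm{KL}(y,\nu)}$ for $y\ge\nu$, and the analogous bound for the lower tail. Thus $\Pr[Y_i\ge s]\le2e^{-s}$, and

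$$\mathbb E\,e^{Y_i/2}\le\int_0^\infty\min\{1,2u^{-2}\}\,du=2^{3/2}.$$

Apply Markov's inequality to $\exp(\sum_iY_i/2)$. Except with probability $\zeta/(kn^j)$, the average $\bar Y$ is at most $3\log2+\frac2N\log(kn^j/\zeta)$. A union bound covers all $j$ and $S$. Finally, Lemma 1 with $q=\nu$ and (3) give

$$\Phi(S)\le j\ell_{\alpha,\nu}(\bar x(S))+\bar Y\le jf_\alpha(\mu_j)+\bar Y\le\Phi(S_j^0)+\bar Y.\qquad■$$

### 5.2 Algorithm for Adaptive Levels

For Problem 2, the anchors also select a level for each replicate.

> **Algorithm 2:** ADAPTIVEANCHORSAA$(G,\{w_i\},A,k,t)$
>
> For each $T=(v_1,\dots,v_t)\in V^t$, perform steps 1–3.
>
> 1. For all $i$ and $\alpha\in A$, let $y_{i\alpha}=\frac1t\sum_sw_i(v_s,\alpha)$. Let $h_{i\alpha}=\ell_{\alpha,q}$ with $q=(ty_{i\alpha}+1)/(t+2)$.
> 2. For each $i$, let $\alpha_i\in A$ maximize $h_{i\alpha}(y_{i\alpha})$. Put $\omega_T(v)=\frac1N\sum_ih_{i\alpha_i}(w_i(v,\alpha_i))$.
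> 3. For each $j\le k$, let $S_j^T=$ MAXWT$(G,\omega_T,j)$.
>
> Let $S_j$ maximize $\Phi$ among the sets $S_j^T$, and return the best of $S_1,\dots,S_k$.

**Theorem 3** *For every instance of Problem 2, every integer $t\ge1$ and every $j\le k$, Algorithm 2 satisfies*
$$\Phi(S_j)\ge\mathrm{OPT}_j-\frac{4j}{\sqrt t}\log\frac{t+1}{\alpha_{\min}}.$$
*It is deterministic and takes time $2^{O(k)}n^t\,\mathrm{poly}(n,N,|A|,t)$.*

*Proof:* Let $S^*\in\mathcal C_j$ attain $\mathrm{OPT}_j$, and write $x_{i\alpha}=x_i(S^*,\alpha)$. Lemma 1 gives $\omega_T(S)\le\Phi(S)$ for every $S$. As in (7), for every $T$,

$$\Phi(S_j)\ge\omega_T(S^*)=\frac jN\sum_ih_{i\alpha_i}(x_{i\alpha_i}).\tag{8}$$

Draw the anchors independently and uniformly from $S^*$, and fix $i$. Let $\alpha^*$ maximize $f_\alpha(x_{i\alpha})$ over $A$. This level does not depend on $T$. Put $D=\max_{\alpha\in A}|y_{i\alpha}-x_{i\alpha}|$ and $\Lambda=\log((t+1)/\alpha_{\min})$.

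The slope of $\ell_{\alpha,q}$ is $\max\{0,\log\frac{q(1-\alpha)}{(1-q)\alpha}\}$. In step 1 we have $q/(1-q)\le t+1$, so every $h_{i\alpha}$ has slope in $[0,\Lambda]$. By the choice of $\alpha_i$,

$$h_{i\alpha_i}(x_{i\alpha_i})\ge h_{i\alpha_i}(y_{i\alpha_i})-\Lambda D\ge h_{i\alpha^*}(y_{i\alpha^*})-\Lambda D\ge h_{i\alpha^*}(x_{i\alpha^*})-2\Lambda D.$$

Lemma 1 and Lemma 3 with $a=1$ give $\mathbb E\,h_{i\alpha^*}(x_{i\alpha^*})\ge f_{\alpha^*}(x_{i\alpha^*})-1/(t+1)$.

As a function of $\alpha$, $x_{i\alpha}$ is the distribution function of the p-value of a uniform node of $S^*$, and $y_{i\alpha}$ is its empirical version from $t$ draws. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\Pr[D>s]\le2e^{-2ts^2}$. Integrating, $\mathbb E D\le\sqrt{\pi/(2t)}$.

Taking expectations in (8), the loss per node is at most $1/(t+1)+\Lambda\sqrt{2\pi/t}$. This is at most $4\Lambda/\sqrt t$, because $t+1\ge2\sqrt t$ and $\Lambda\ge\log2$. For each $T$, the algorithm makes $k$ calls to MAXWT and does polynomial additional work. ■

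**Corollary 1** *Fix $A$, a level $\alpha\in A$ and $c>1$, and let $0<\delta\le1/2$. If the signal condition holds at the size of an optimal solution, a $(1-\delta)$-approximation can be found in time*

- *$2^{O(k)}n^{O(1/\delta)}N^{O(1)}$ for Problem 1;*
- *$2^{O(k)}n^{O(\delta^{-2}\log^2(1/\delta))}N^{O(1)}$ for Problem 2.*

*Proof:* By (3), an optimal solution scores at least $\theta=\mathrm{KL}(c\alpha,\alpha)$ per node. In Theorem 2 or 3, take the least $t$ for which the error per node is at most $\delta\theta$. ■

The proof needs only a constant lower bound on the optimal score per node, which is weaker than the signal condition. Theorem 1(a) shows that, under SH, the powers 1 and 2 of $1/\delta$ in Corollary 1 cannot be reduced.

## 6 Comparison of the Bounds

The table evaluates the factors of Theorem 2(b) at $\alpha=0.05$, rounded to two decimals. The entries are worst-case guarantees computed from the formulas. We report no experiments.

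| $c\alpha$ | $\rho_{\rm agg}$ | $\rho_1$ | $\rho_2$ | $\rho_4$ | $\rho_{10}$ |
|---|---|---|---|---|---|
| 0.25 | 3.33 | 2.73 | 2.28 | 1.81 | 1.39 |
| 0.50 | 1.80 | 1.49 | 1.35 | 1.22 | 1.10 |
| 0.75 | 1.32 | 1.24 | 1.17 | 1.11 | 1.05 |

In these cases one anchor already improves on (1). Each further anchor multiplies the running time by about $n$.

## 7 Related Work

For a single data set, Neill (2012) maximizes many scan statistics efficiently when connectivity is not required. Cadena, Chen, and Vullikanti (2017) handle connectivity by color coding, and Wang, Neill, and Chen (2022) calibrate nonparametric scans for the multiplicity of subgraphs. Neill and Cooper (2010) give a Bayesian scan statistic. The work closest to ours is Cadena et al. (2018), from which we take the SAA formulation, the signal condition and the candidate $S_j^0$. The factor $\rho_{\rm agg}$ in Theorem 2(b) is theirs.

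Our algorithms combine several existing ideas. Agarwal, Phillips, and Venkatasubramanian (2006) approximate a convex scan statistic of two variables by a family of linear functions. The SAA objective has $N$ variables, so a grid of tangents would be exponentially large. Enumerating small samples of an unknown optimum is a standard way to avoid dependence on the dimension. It appears in clustering (Inaba, Katoh, and Imai 1994), in dense optimization together with linearization (Arora, Karger, and Karpinski 1999), and in applications of Maurey's lemma (Barman 2015). Ackermann, Blömer, and Sohler (2010) use sampling for KL clustering when probabilities are bounded away from zero. Our fractions can equal 0 or 1, so we use a smoothed estimator and the risk bound cited before Lemma 3.

For lower bounds, grouping the variables of a formula is a standard device, and Marx (2007) used nearly linear PCPs to bound the running time of approximation schemes. The part specific to our problem is Lemma 2. A passed test is worth $\Omega(1/r)$ through the curvature of the BJ score, and $\Omega(1/\sqrt r)$ through the corner where two levels give equal scores.

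## 8 Conclusions

The sample average of the BJ statistic over connected sets can be approximated to any fixed additive error per node in time $2^{O(k)}$ times a polynomial. For adaptive levels, this requires the levels to be bounded away from zero. With fixed levels and the signal condition at the optimal size, the algorithms are multiplicative approximation schemes, and their powers of $1/\delta$ are optimal under SH. Our lower bounds treat $\alpha$ as a constant, so the best dependence of the exponent on $\alpha$ remains open. Our averaging argument also does not apply to the max-min formulation of Cadena et al. (2018).
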